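# On Weak Admissibility in Infinite Assumption-Based Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak admissibility is defined by a recursion over reducts whose termination relies on finiteness. We determine what remains of it in infinite assumption-based argumentation (ABA). First, we extend weak admissibility to all ABA frameworks, flat or non-flat and of any cardinality. The extension agrees with the finite definition and is contained in every solution of the recursion. It satisfies liberalization and modularization, and it ignores paradoxical attacks and supports. Second, we show that the recursion itself cannot be kept. There is a periodic flat framework of bounded degree on whose reducts it has no solution. On these reducts, no conflict-free semantics even combines liberalization, modularization and a basic form of paradox tolerance. Third, on computable locally finite frameworks, credulous acceptance under our extension captures, up to many-one reductions, exactly the sets that are inductive over second-order arithmetic. It lies beyond the analytical hierarchy already in one framework where the recursion forces every verdict. Finally, for one computable non-finitary framework, the recursion is solvable if and only if the continuum hypothesis holds.

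## 1 Introduction

Formal argumentation studies which positions can be upheld in the face of conflicting information. In assumption-based argumentation (ABA), a position is a set of assumptions, and conflicts are derived by inference rules (Bondarenko et al. 1997). The formalism was designed without a finiteness restriction, and its standard instances need this generality. A logic program with a function symbol already has infinitely many assumptions, and so does autoepistemic logic, the classical non-flat instance.

Most semantics rest on *admissibility* (Dung 1995), which demands a defense even against attackers that could never be accepted. *Weak admissibility* (Baumann, Brewka, and Ulbricht 2020a) drops this demand: an attacker of a set $E$ counts only if it is itself weakly admissible in the *reduct*, the part of the framework that $E$ leaves undecided. Its central structural property is *modularization* (Baumann, Brewka, and Ulbricht 2020b), and reasoning with it is PSPACE-complete on finite abstract frameworks (Dvořák, Ulbricht, and Woltran 2022). Blümel, König, and Ulbricht (2024) transferred it to flat ABA. Berthold, Blümel, and Rapberger (2025) treated non-flat ABA, using a reduct for bipolar set-based frameworks. Their recursion is well-defined because reducts get smaller, so their definition covers general ABA only in the finite case.

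For other semantics, the passage to infinite frameworks is well studied. Difficulties tend to disappear on *finitary* frameworks, where each argument has finitely many attackers. There, semi-stable and stage extensions exist (see Baumann and Spanring 2015). Credulous admissible acceptance drops from $\Sigma^1_1$-complete on computable frameworks to $\Pi^0_1$-complete on computably finitary ones (Andrews and San Mauro 2025a). Non-terminating recursion has been studied for SCC-recursive semantics (Baumann and Spanring 2017; Andrews and San Mauro 2025b). Closest to our topic, Andrews, San Mauro, and Spoerl (2026) define *tenability*, a different weak semantics, on infinite frameworks and show that it does not depend on the model of set theory. We are not aware of corresponding results for weak admissibility.

We show that weak admissibility behaves very differently. Our starting point is a feature of the non-flat definition. If $b$ both supports and attacks $a$, then $b$ cannot be accepted together with $a$, but it can be accepted in a reduct *after* $a$. Supports can therefore prescribe the order in which the recursion visits a framework. We use this to program the recursion, and then eliminate the supports.

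Our contributions are the following.

- We define *well-founded weak admissibility* for arbitrary ABA frameworks and prove that it retains modularization. It is the unique solution of the recursion whenever every assumption lies in a finite self-contained part of the framework. *(Section 4)*
- We prove a simulation theorem: the game on any $F_\sigma$ digraph over Cantor space is reproduced by the recursion on a locally finite flat framework. *(Section 5)*
- We deduce that no semantics solves the recursion on all flat frameworks of bounded degree, and that four basic desiderata are inconsistent there. Weakly preferred extensions can fail to exist even when every verdict is forced. *(Section 6.1)*
- We determine the exact complexity of credulous acceptance, and show that solvability on one computable non-finitary framework is equivalent to the continuum hypothesis. *(Section 6.2)*

The least fixed point in Section 4 follows Kripke (1975) and Dung's grounded semantics. Kahn and Mookherjee (1992) use a related three-way partition for the recursive definition of coalition-proofness in infinite games. The connection between paradoxes, formulas and digraph kernels is developed by Cook (2004) and by Bezem, Grabmayer, and Walicki (2012).

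We work in ZFC. All proofs are in the appendix.

## 2 Background

### 2.1 Assumption-based Argumentation

An ABA framework (ABAF) $\mathcal D$ consists of a language, a set of rules $a_0\leftarrow a_1,\dots,a_n$, a set $\mathcal A$ of assumptions, and a contrary $\overline a$ for each $a\in\mathcal A$. These sets may have any cardinality. We write $T\vdash p$ if $p$ has a finite derivation tree whose leaves, apart from $\top$, are the assumptions in $T$. The ABAF is *flat* if no assumption is the head of a rule.

### 2.2 Bipolar Set-based Abstract Argumentation

**Definition 2.1** (Berthold, Rapberger, and Ulbricht 2024, with finiteness dropped). A *bipolar set-argumentation framework* (BSAF) is a triple $F=(A,R,S)$ with attacks $R\subseteq 2^A\times A$ and supports $S\subseteq 2^A\times A$. A pair $(T,h)$ has *tail* $T$ and *head* $h$.

For $E\subseteq A$ let $E^+=\{h\mid (T,h)\in R\text{ for some }T\subseteq E\}$. The set $E$ *attacks* every set that meets $E^+$. It is *conflict-free* if it does not attack itself. It is *closed* if it contains the head of each support whose tail it contains. It *defends* $a$ if it attacks every closed set that attacks $\{a\}$. It is *admissible*, written $E\in\mathit{adm}(F)$, if it is closed, conflict-free and defends its members.

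An ABAF $\mathcal D$ is evaluated through the BSAF $F_{\mathcal D}$ on $\mathcal A$. This BSAF has an attack $(T,h)$ whenever $T\vdash\overline h$, and a support $(T,h)$ whenever $T\vdash h$ and $h\notin T$. Flat ABAFs yield BSAFs without supports, called SETAFs.

An *AF* is a SETAF whose tails are singletons. Every AF is $F_{\mathcal D}$ for a flat $\mathcal D$: take a rule $\overline b\leftarrow a$ for each attack of $a$ on $b$. An AF is *locally finite* if each argument occurs in finitely many attacks. It is *computable* if its arguments and attacks are decidable, and *computably finitary* if, in addition, each argument has finitely many attackers and their list can be computed.

We need the reduct of Berthold, Blümel, and Rapberger (2025) only for closed conflict-free sets. We omit attacks whose tails leave the reduct, since they have no effect.

**Definition 2.2.** Let $E$ be closed and conflict-free in $F=(A,R,S)$. The *reduct* $F^E$ has the arguments $A^E=A\setminus(E\cup E^+)$. For each $(T,h)$ with $T\cap E^+=\emptyset$, it has

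- the attack $(T\setminus E,h)$, if $(T,h)\in R$ and $h\in A^E$;
- the support $(T\setminus E,h)$, if $(T,h)\in S$ and $h\in A^E$;
- the attacks $(T\setminus E,t)$ for all $t\in T\setminus E$, if $(T,h)\in S$ and $h\in E^+$.

We write $\mathit{Red}(F)$ for the least class that contains $F$ and is closed under reducts.

## 3 Weak Admissibility in Infinite ABA

A closed conflict-free set $E'$ of $F^E$ *challenges* $E$ if $E\cup E'$ attacks $E$ in $F$. The definition of weak admissibility $\mathit{adm}^w$ for finite BSAFs then takes the following form.

**(W)** $E\in\sigma(F)$ iff $E$ is closed and conflict-free, and no $E'\in\sigma(F^E)$ challenges $E$.

On infinite frameworks, (W) is an equation in the unknown semantics $\sigma$. A *solution for $F$* is a function $\sigma$ that satisfies (W) throughout $\mathit{Red}(F)$. We require neither definability nor invariance under isomorphism.

**Desiderata.** We take the following principles from Berthold, Blümel, and Rapberger (2025).

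- **(L)** Liberalization: $\mathit{adm}(F)\subseteq\sigma(F)$.
- **(M)** Modularization: $E\in\sigma(F)$ and $E'\in\sigma(F^E)$ imply $E\cup E'\in\sigma(F)$.
- **(F)** Fundamental Lemma: if $E\in\sigma(F)$ defends $a$, then $E\cup\{a\}\in\sigma(F)$.
- **(PA)** Paradoxical Assumptions: deleting an argument $a$ with $(\{a\},a)\in R$, along with all attacks and supports involving it, preserves $\sigma(F)$.
- **(PRS)** Paradoxical Attacks/Supports: deleting a paradoxical attack or support preserves $\sigma(F)$.

Here $(T,h)$ is *paradoxical* if $T\neq\emptyset$ and for each $t\in T$ there is $(T',t)\in R$ with $\emptyset\ne T'\subseteq T$. If $(T,h)$ is an attack, $h\notin T'$ is also required.

We use three further principles. The second is due to Dauphin, Rienstra, and van der Torre (2020). The third comes from the reduct characterization of weakly preferred extensions (Baumann, Brewka, and Ulbricht 2020b).

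- **(CF)** Every $E\in\sigma(F)$ is closed and conflict-free.
- **(RA)** Reduct Admissibility: if $E\in\sigma(F)$, then no member of $\sigma(F^E)$ challenges $E$.
- **(PT)** Paradox Tolerance: if $E$ is closed and conflict-free and $\sigma(F^E)\subseteq\{\emptyset\}$, then $E\in\sigma(F)$.

Principle (PT) expresses the purpose of weak admissibility: a set should not be rejected if nothing that it leaves undecided is acceptable. Note that (CF) and (M) imply (RA). On AFs, every solution satisfies (CF), (L), (RA) and (PT) directly by (W).

**Example 3.1.** Let $a_m$ attack $a_n$ for all natural numbers $m>n$. By (W), $\{a_n\}$ is accepted iff no $\{a_m\}$ with $m>n$ is. This is Yablo's (1993) paradox, so there is no solution. The example is familiar from stable semantics, and it needs infinitely many attackers per argument.

**Example 3.2.** Let $(\{a_{n+1}\},a_n)$ be both an attack and a support, for every $n\geq0$. The only non-empty closed conflict-free set is $\{a_0\}$. Its reduct is a copy of the whole framework, and in this copy $\{a_1\}$ challenges it. Hence no solution is invariant under isomorphism.

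These examples leave open whether (W) is solvable on flat finitary frameworks.

**Section Outline.** Section 4 isolates the verdicts that (W) forces by well-founded reasoning and shows that they form a modular semantics. Section 5 turns Example 3.2 into a general simulation by AFs. Section 6 draws the consequences.

## 4 Well-founded Weak Admissibility

### 4.1 Well-founded Weak Admissibility for BSAFs

We read the recursion as a game in which the players keep enlarging one set of arguments. New arguments may attack old ones, but they must be unattacked when they are introduced.

**Definition 4.1.** Let $F=(A,R,S)$ be a BSAF. The empty set is a *position*. A *move* is a pair $(X,Y)$ such that $X$ is a position, $X\subseteq Y\subseteq A$, $Y$ is closed, and $Y^+\cap(Y\setminus X)=\emptyset$. In this case $Y$ is a position, and there are no other positions. A move $(Y,Z)$ is a *reply* to $(X,Y)$ if $Z$ attacks $Y\setminus X$.

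Thus $(\emptyset,E)$ is a move iff $E$ is closed and conflict-free.

**Definition 4.2.** For each ordinal $\xi$, let $\mathit{Acc}_\xi$ be the set of moves $m$ such that every reply to $m$ has a reply in $\bigcup_{\eta<\xi}\mathit{Acc}_\eta$. A move is *accepted* if it lies in some $\mathit{Acc}_\xi$, and the least such $\xi$ is its *rank*. A move is *refuted* if it has an accepted reply, and *decided* if it is accepted or refuted. We set
$$\mathit{adm}^{wf}(F)=\{E\mid(\emptyset,E)\text{ is an accepted move}\}.$$
We call $F$ *settled* if all moves $(\emptyset,E)$ are decided.

A move is accepted iff all its replies are refuted. The accepted moves are those with a non-circular defense in the AF of moves and replies. In this sense, the definition applies the idea of strong admissibility to the recursion of weak admissibility.

The game is compatible with the reduct.

**Lemma 4.3.** Let $E$ be closed and conflict-free in $F$. The map $(X,Y)\mapsto(E\cup X,E\cup Y)$ is a bijection from the moves of $F^E$ to the moves of $F$ that can be played from position $E$ onwards. It preserves and reflects replies, and hence acceptance and ranks.

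The finite proof of modularization uses induction on the number of arguments. We replace it with an argument that merges consecutive moves.

**Proposition 4.4.** No move is both accepted and refuted. If $(X,Y)$ and $(Y,Z)$ are accepted moves, then $(X,Z)$ is an accepted move.

Next we show that the verdicts of the game are forced.

**Proposition 4.5.** Let $F$ be a BSAF.

1. If $\sigma$ is a solution for $F$, then $E\in\sigma(F)$ whenever $(\emptyset,E)$ is accepted, and $E\notin\sigma(F)$ whenever it is refuted.
2. If all moves of $F$ are decided, then $\mathit{adm}^{wf}$ is the unique solution for $F$. This holds if $F$ is finite.
3. If $F$ is settled, and $\sigma$ satisfies (CF) and (M) and contains $\mathit{adm}^{wf}$ on $\mathit{Red}(F)$, then $\sigma(F)=\mathit{adm}^{wf}(F)$.

### 4.2 Consequences for ABA

We define $\mathit{adm}^{wf}(\mathcal D)=\mathit{adm}^{wf}(F_{\mathcal D})$.

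**Theorem 4.6.** The semantics $\mathit{adm}^{wf}$ coincides with $\mathit{adm}^w$ on finite frameworks. On all BSAFs, and hence on all ABAFs, it satisfies (CF), (L), (M) and (PRS). It also satisfies the converse of (M): if $E$ and $E\cup E'$ are extensions and $E'\subseteq A^E$, then $E'$ is an extension of $F^E$. On SETAFs, and hence on flat ABAFs, it also satisfies (F) and (PA).

The restriction in the last sentence is needed already for finite frameworks (Berthold, Blümel, and Rapberger 2025).

The full recursion survives on an analogue of finitely recursive logic programs (Bonatti 2004). Call $U\subseteq A$ a *module* if it contains the tail of every attack with head in $U$, and if for every support $(T,h)$ the set $T\cup\{h\}$ is contained in $U$ or disjoint from it.

**Theorem 4.7.** Suppose that every argument of $F$ lies in a finite module. Then $\mathit{adm}^{wf}$ is the unique solution for $F$, and each member of $\mathit{adm}^{wf}(F)$ is contained in a maximal one.

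Both conclusions fail if we only assume bounded degree, as Section 6 shows.

## 5 Simulating Games in Flat Frameworks

All frameworks in this section are AFs. For a position $X$, let $F^X$ be the restriction of $F$ to the arguments outside $X\cup X^+$. The members of $\mathit{Red}(F)$ are exactly these AFs. The moves at $X$ are the pairs $(X,X\cup E)$ with $E$ conflict-free in $F^X$, and we identify such a move with $E$ when $X$ is clear. We call the move *punished* if some admissible set of $F^{X\cup E}$ attacks $E$. Admissible sets have no replies, so punished moves are refuted.

### 5.1 Replacing Supports by Triangles

We first generalize supports by allowing a choice of heads. An *obligation* over an AF $(A,R)$ is a pair $t\Rightarrow H$ with $t\in A$ and a finite, possibly empty, set $H\subseteq A\setminus\{t\}$. A set $X$ *satisfies* it if $t\notin X$ or $H\cap X\ne\emptyset$.

**Definition 5.1.** The *triangulation* of an AF with a family of obligations adds, for each obligation $t\Rightarrow H$, three new arguments $\alpha,\beta,\gamma$ and the attacks
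$$\alpha\to\beta\to\gamma\to\alpha,\qquad \alpha\to t\to\gamma,$$
together with mutual attacks between each $h\in H$ and each of $\alpha,\beta,\gamma$. In the *dense triangulation*, each new argument also attacks all arguments outside its own triangle.

A position is *regular* if it consists of original arguments and satisfies all obligations.

**Lemma 5.2.** Let $F$ be either triangulation, and let $X$ be a regular position.

1. The triangle of $t\Rightarrow H$ lies in $F^X$ if $H\cap X=\emptyset$, and is disjoint from $F^X$ otherwise.
2. Every move from $X$ to a position that is not regular is punished.

Thus the obligations are enforced, and the new arguments give the players no useful additional moves.

### 5.2 The Simulation

Let $G=(V,\leadsto)$ be a digraph on $V=\{0,1\}^N$, where $N\le\omega$. A *presentation* of $G$ is a sequence $P_1,P_2,\dots$ of sets of pairs of equally long binary strings such that the relations
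$$y\leadsto_k z\iff (v,u)\in P_k\text{ for all equally long finite prefixes }v\text{ of }y\text{ and }u\text{ of }z$$
increase with $k$ and have union $\leadsto$. A digraph has a presentation iff its edge set is $F_\sigma$, that is, a countable union of closed sets. A presentation is *computable* if the $P_k$ are uniformly decidable.

A *kernel* of $G$ is a set $K$ such that $y\in K$ iff $y$ has no successor in $K$. Let $K_0(G)$ be the least set that contains $y$ whenever each successor of $y$ has a successor in the set.

The idea of the construction is that a player writes a vertex of $G$ into a row of the framework. The next player may skip finitely many rows and must then write a successor of that vertex. Skipping makes plays of different lengths reach the same reduct, which prevents a semantics from exploiting the parity of the play.

**Arguments and attacks.** For each finite prefix $u$ of a vertex, *row* $k\ge0$ has a *stop* argument $s_k^u$ and, if $k\ge1$, a *pass* argument $p_k^u$. We write $s_k,p_k$ when $u$ is empty. A *cell* consists of the arguments of one row whose strings have the same length. There is also a *closing* argument $c_k$ for each $k\ge 0$.

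Distinct members of a cell attack each other, and $c_k$ attacks $s_k$ and $p_k$.

**Obligations.** Below, $m\in\{s,p\}$ and $b\in\{0,1\}$, and the non-existent arguments $p_0^u$ are omitted.

- **(O1)** $m_k^{ub}\Rightarrow\{m_k^u\}$, and $m_k^u\Rightarrow\{m_k^{u0},m_k^{u1}\}$ if $|u|<N$.
- **(O2)** For $k\geq1$: $\;p_k^u\Rightarrow\{s_{k-1}^u,p_{k-1}^u\}$ and $s_k^u\Rightarrow\{s_{k-1}^v,p_{k-1}^v\mid (v,u)\in P_k\}$.
- **(O3)** For $k\ge1$: $\;p_k\Rightarrow\{s_{k+1},p_{k+1}\}$.
- **(O4)** For $k\ge1$: $\;m_k\Rightarrow\{p_{k-1},c_{k-1}\}$.
- **(O5)** $c_k\Rightarrow\{s_{k+1},p_{k+1}\}$, $\;c_k\Rightarrow\{s_k,c_{k+1}\}$, and $c_k\Rightarrow\{c_{k-1}\}$ if $k\ge1$.

Finally, if the premise $t$ of an obligation $t\Rightarrow H$ lies in a cell, we add the other members of that cell to $H$. No position contains two mutually attacking arguments, so this does not change which positions are regular. It ensures that used cells leave no triangles behind.

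Let $F_G$ be the triangulation and $F_G^*$ the dense triangulation of this system. Both are countable, and $F_G$ is locally finite. For a computable presentation, both are computable and $F_G$ is computably finitary. For $y\in V$, put $B_y=\{s_0^u\mid u\text{ is a finite prefix of }y\}$.

**Theorem 5.3** (Simulation). Let $G$ be a digraph with a presentation, and let $F\in\{F_G,F_G^*\}$.

1. $\mathit{adm}^{wf}(F)=\{\emptyset\}\cup\{B_y\mid y\in K_0(G)\}$. If $G$ has no infinite walk, then $F$ is settled.
2. If $\sigma$ satisfies (CF), (L), (RA) and (PT) on $\mathit{Red}(F)$, then $\{y\mid B_y\in\sigma(F)\}$ is a kernel of $G$.
3. There is a solution for $F_G^*$ iff $G$ has a kernel.

## 6 Consequences for (Flat and Non-flat) ABA

Every AF comes from a flat ABAF, so the counterexamples and lower bounds below hold already for flat ABA.

### 6.1 Why the Recursion Cannot Be Kept

Let $G$ be a single vertex with a loop. Then $F_G$ is a chain of finite blocks. All blocks but the first are identical, and attacks occur only within a block or between neighboring blocks, following a fixed pattern. We call such an AF *periodic*. It is described by finitely many rule schemata with a time index.

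**Theorem 6.1.** There is a periodic AF $F$ of bounded degree such that

1. there is no solution of (W) for $F$, and
2. no semantics satisfies (CF), (L), (M) and (PT) on $\mathit{Red}(F)$.

On finite frameworks, weak admissibility satisfies all four principles. By Theorem 4.6, the first three can be kept on all frameworks. Theorem 6.1 shows that the fourth must then be given up, even under bounded degree.

Dung's theorem that every AF has a preferred extension has no weak counterpart either.

**Theorem 6.2.** There is a settled periodic AF $F$ of bounded degree such that $\mathit{adm}^{wf}(F)$ has no maximal element.

By Proposition 4.5, enlarging $\mathit{adm}^{wf}$ cannot repair this without losing (CF) or (M).

### 6.2 Complexity and Independence

We call the elements of $\{0,1\}^\omega$ *reals*, and write $\chi_n$ for the characteristic sequence of $\{n\}$. Let $\varphi(x,Q)$ be a formula of second-order arithmetic with one free real variable $x$ and an extra predicate $Q$ of reals that occurs only positively. The monotone operator $Q\mapsto\{x\mid\varphi(x,Q)\}$ has a least fixed point $I_\varphi$. The sets $\{n\mid\chi_n\in I_\varphi\}$ are called *inductive* over second-order arithmetic.

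Inductive relations on numbers and reals are defined in the same way by coding tuples. They are closed under conjunction with definable relations, computable substitutions, and quantification over reals (Moschovakis 1974, Chapter 1).

Let $\mathit{Cred}(F)=\bigcup\mathit{adm}^{wf}(F)$ be the set of credulously accepted arguments.

**Theorem 6.3.**

1. If $F$ is a BSAF on $\mathbb N$ with finite tails and arithmetical attack and support relations, then $\mathit{Cred}(F)$ is inductive.
2. Every inductive set is many-one reducible to $\mathit{Cred}(F)$ for some locally finite, computably finitary AF $F$.
3. There is a *settled*, locally finite, computably finitary AF $F$ such that the set of true sentences of second-order arithmetic is many-one reducible to $\mathit{Cred}(F)$. In particular, $\mathit{Cred}(F)$ is not $\Sigma^1_n$ for any $n$.

Item 1 covers all ABAFs with computable rules, assumptions and contraries. On the AFs of items 2 and 3, credulous admissible acceptance is only $\Pi^0_1$. Since the AF in item 3 is settled, its lower bound applies to every semantics that satisfies (CF) and (M) and contains $\mathit{adm}^{wf}$.

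One might still hope to recognize the frameworks for which a solution exists. Without finitarity, the axioms of set theory do not even determine which these are.

**Theorem 6.4.** There is a computable, non-finitary AF $F$ such that (W) has a solution for $F$ iff the continuum hypothesis holds.

## 7 Conclusion

Weak admissibility has a conservative, modular extension to general ABA of any cardinality. This extension satisfies the original recursion whenever all assumptions lie in finite modules. Finitarity, which suffices for many other semantics, is not enough here. Already under bounded degree, the recursion can be inconsistent and maximal extensions can be missing. Under local finiteness, its forced verdicts encode all of second-order arithmetic.

Several questions remain. We have not treated weak defense, and hence neither weakly complete nor weakly grounded semantics. We do not know whether Theorem 6.4 holds for a finitary AF. It is also open whether credulous acceptance is decidable on periodic frameworks, which would matter for temporal applications of ABA.

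## A Omitted Proofs of Section 4

We use two observations.

**(†)** *No position contains a non-empty set $D$ with $D\subseteq D^+$.* A position is reached by finitely many moves. For the first move $(X,Y)$ with $D\subseteq Y$, the set $Y\setminus X$ would contain an element of $D\subseteq Y^+$.

**(‡)** *If $(X,Y)$ and $(Y,Z)$ are moves and the second is not a reply to the first, then $(X,Z)$ is a move.* Indeed, $Z$ is closed and attacks neither $Y\setminus X$ nor $Z\setminus Y$.

**Proof of Lemma 4.3.** Call $T\setminus E$ *forbidden* if $(T,h)\in S$, $h\in E^+$ and $T\cap E^+=\emptyset$. A forbidden set is non-empty because $E$ is closed and conflict-free. It attacks each of its members in $F^E$. For $Y\subseteq A^E$, Definition 2.2 gives the following.

(i) $E\cup Y$ is closed in $F$ iff $Y$ is closed in $F^E$ and contains no forbidden set.

(ii) If $Y$ contains no forbidden set, then $Y$ attacks in $F^E$ exactly those members of $A^E$ that $E\cup Y$ attacks in $F$.

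Suppose that $X$ is a position of $F^E$ and $E\cup X$ is a position of $F$, as is the case for $X=\emptyset$. If $(X,Y)$ is a move of $F^E$, then $Y$ contains no forbidden set by (†). So $(E\cup X,E\cup Y)$ is a move of $F$ by (i) and (ii).

Conversely, let $(E\cup X,Z)$ be a move of $F$. Its new elements are not attacked by $E$, so $Z=E\cup Y$ with $X\subseteq Y\subseteq A^E$. By (i) and (ii), $(X,Y)$ is a move of $F^E$.

Induction on the number of moves gives the bijection, and (ii) shows that replies correspond. ∎

**Proof of Proposition 4.4.** Suppose some accepted move $m$ has an accepted reply $m'$, and choose $m$ of least rank. Then $m'$ has an accepted reply $m''$ of smaller rank than $m$. Since $m'$ is accepted, $m''$ has an accepted reply. This contradicts the choice of $m$.

For the second claim, let $(X_0,X_1)$ and $(X_1,X_2)$ be accepted. We use induction on the rank of the first move, simultaneously for all second moves. By the first claim, $(X_1,X_2)$ is not a reply to $(X_0,X_1)$. So $(X_0,X_2)$ is a move by (‡). Let $(X_2,X_3)$ be a reply to it. We show that this reply is refuted.

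If it is a reply to $(X_1,X_2)$, we are done. Otherwise $(X_1,X_3)$ is a move by (‡), and $X_3$ attacks $X_1\setminus X_0$. So $(X_1,X_3)$ is a reply to $(X_0,X_1)$. It therefore has an accepted reply $(X_3,X_4)$ of smaller rank than $(X_0,X_1)$.

If $(X_3,X_4)$ is a reply to $(X_2,X_3)$, we are done. Otherwise $(X_2,X_4)$ is a move by (‡), and $X_4$ attacks $X_2\setminus X_1$. So $(X_2,X_4)$ is a reply to $(X_1,X_2)$, and it has an accepted reply $(X_4,X_5)$.

By the induction hypothesis, $(X_3,X_5)$ is an accepted move. In particular, $X_5$ does not attack $X_4\setminus X_3$. Since it attacks $X_4\setminus X_2$, it attacks $X_3\setminus X_2$. Hence $(X_3,X_5)$ is an accepted reply to $(X_2,X_3)$. ∎

**Proof of Proposition 4.5.** By Lemma 4.3, the replies to $(\emptyset,E)$ are the moves $(E,E\cup E')$ where $E'$ challenges $E$. Such a reply is accepted iff $E'\in\mathit{adm}^{wf}(F^E)$.

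(1) We prove the first assertion by induction on ranks, for all members of $\mathit{Red}(F)$ at once. Let $(\emptyset,E)$ be accepted and let $E'$ challenge $E$. By Lemma 4.3, applied twice, $E'$ is challenged in $F^E$ by a set $E''$ such that $(\emptyset,E'')$ is accepted with smaller rank in $(F^E)^{E'}$. By induction, $E''\in\sigma((F^E)^{E'})$. So $E'\notin\sigma(F^E)$. As $E'$ was arbitrary, $E\in\sigma(F)$.

If $(\emptyset,E)$ is refuted, then $E$ has a challenger in $\mathit{adm}^{wf}(F^E)\subseteq\sigma(F^E)$, so $E\notin\sigma(F)$.

(2) By Lemma 4.3, all moves in all members of $\mathit{Red}(F)$ are decided. A decided move is accepted iff it has no accepted reply, which is (W). Uniqueness follows from (1). A reply strictly enlarges the position. So for finite $F$, every move $(X,Y)$ is decided, by induction on $|A\setminus Y|$.

(3) Let $E\in\sigma(F)\setminus\mathit{adm}^{wf}(F)$. Then $(\emptyset,E)$ is a move by (CF), and it is refuted. So some $E'\in\mathit{adm}^{wf}(F^E)\subseteq\sigma(F^E)$ challenges $E$. By (M), $E\cup E'\in\sigma(F)$, contradicting (CF). ∎

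**Proof of Theorem 4.6.** Agreement on finite frameworks is Proposition 4.5(2), and (CF) holds by definition.

(L) Let $E$ be admissible and let $(E,Z)$ be a reply to $(\emptyset,E)$. Then $Z$ is a closed attacker of $E$, so $E$ attacks $Z$. But $E$ attacks neither itself nor $Z\setminus E$. Hence there is no reply, and $(\emptyset,E)$ is accepted.

(M) This follows from Lemma 4.3 and Proposition 4.4. For the converse, $(E,E\cup E')$ is a move, and each reply to it is a reply to $(\emptyset,E\cup E')$. So all its replies are refuted, and Lemma 4.3 applies.

(PRS) Let $(T,h)$ be paradoxical. If it is an attack, it is not one of its own witnesses $(T',t)$, since that would give $h=t\in T=T'$. Thus $T\subseteq T^+$ holds both before and after the deletion. By (†), no position of either framework contains $T$. For sets that do not contain $T$, the deletion affects neither closedness nor attacks. So the two games coincide.

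(F) Let $E\in\mathit{adm}^{wf}(F)$ defend $a\notin E$ in a SETAF. Then $E$ attacks the tail of every attack on $a$. Since $E$ is conflict-free, $a\notin E^+$. So $a$ is unattacked in $F^E$. Now apply (L) and (M).

(PA) By (†), no position contains a self-attacker. In a SETAF, deleting it therefore leaves the game unchanged. ∎

**Proof of Theorem 4.7.** For a module $U$, let $F|U$ consist of $U$ and the attacks and supports inside it. For each $Y\subseteq A$, the set $Y\cap U$ attacks in $F|U$ exactly the members of $Y^+\cap U$.

Hence a move $(X,Y)$ *projects* to a move $(X\cap U,Y\cap U)$ of $F|U$. Conversely, a reply $(Y\cap U,Z)$ to this projection *lifts* to a reply $(Y,Y\cup Z)$ to $(X,Y)$. Here $Y\cup Z$ is closed because each support lies inside or outside $U$.

Lifts of accepted moves are accepted, by induction on ranks. Indeed, a reply $r$ to the lift of $m$ projects to a reply to $m$. This projection has an accepted reply of smaller rank than $m$, whose lift refutes $r$. Consequently, a move is refuted whenever one of its projections is.

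Now suppose that all projections of $(X,Y)$ to finite modules are accepted. Any reply to $(X,Y)$ attacks some $h\in Y\setminus X$. Its projection to a finite module containing $h$ is a reply to the projection of $(X,Y)$, and so is refuted. Hence the reply itself is refuted, and $(X,Y)$ is accepted.

All moves of finite frameworks are decided. So every move of $F$ is decided, and it is accepted iff all its projections to finite modules are. Proposition 4.5(2) gives the first claim.

Finally, let $E$ be the union of a non-empty chain in $\mathit{adm}^{wf}(F)$. On each finite module, $E$ agrees with some member of the chain. Every attack and support lies in a finite module, so $E$ is closed and conflict-free. All projections of $(\emptyset,E)$ to finite modules are accepted, so $E\in\mathit{adm}^{wf}(F)$. Zorn's lemma gives the second claim. ∎

## B Omitted Proofs of Section 5

**Proof of Lemma 5.2.** (1) Each member of $H$ attacks the whole triangle. If $H\cap X=\emptyset$, then $t\notin X$ by regularity, so $X$ attacks no member of the triangle.

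(2) Let $(X,Y)$ be a move with $Y$ not regular.

Suppose first that $Y$ contains a member $f$ of the triangle of some obligation $t\Rightarrow H$. Then $f\in Y\setminus X$, so $f$ is not attacked by $Y$. Hence $H\cap Y=\emptyset$, and $t\notin X$ by regularity of $X$. Let $g$ be the member of the triangle that attacks $f$. Then $g\notin Y$. The attackers of $g$ are:

- the third member of the triangle;
- the members of $H$;
- $t$, if $g=\gamma$, in which case $f=\alpha$;
- in the dense case, the members of all other triangles.

None of them lies in $X$. Each is attacked by $f$, so none lies in $Y\setminus X$ or in $F^Y$. Thus $g$ is an unattacked argument of $F^Y$, and $\{g\}$ punishes the move.

Otherwise $Y$ consists of original arguments and violates some $t\Rightarrow H$. Since $X$ is regular, $t\in Y\setminus X$. The argument $\alpha$ lies in $F^Y$, while $\gamma$ does not, as $t$ attacks it. Moreover, $\alpha$ attacks all its other attackers. So $\{\alpha\}$ is admissible in $F^Y$ and attacks $t$. ∎

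For the rest of this appendix, let $F\in\{F_G,F_G^*\}$. We first describe its regular positions.

A regular position $X$ contains at most one argument per cell. By (O1), its intersection with row $k$ is empty or has the form $\{m_k^u\mid u\text{ is a finite prefix of }y\}$ for one $m\in\{s,p\}$ and one $y\in V$. In the latter case the row is *filled*. We call it a stop row or a pass row according to $m$, and say that it *carries* $y$.

By (O2), the filled rows form an initial segment. A pass row carries the same vertex as the preceding row. A stop row $k\geq1$ carries a $\leadsto_k$-successor of that vertex. By (O5), the set $\{j\mid c_j\in X\}$ is also an initial segment, and $c_j\in X$ implies that row $j+1$ is filled.

**Lemma B.1.** Every non-empty regular position $X$ is of one of three kinds.

- A *state* of type $(i,k,y)$, where $-1\le i<k$. Here $c_j\in X$ iff $j\le i$, the rows strictly between $i$ and $k$ are pass rows, row $k$ is a stop row carrying $y$, and later rows are empty.
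- A *runaway*. Here, for some $i$, we have $c_j\in X$ iff $j\le i$, and all rows after $i$ are pass rows.
- A *final* position, which contains all $c_j$.

If $X$ is a state, then $F^X$ depends only on its type. If $X$ is final, then $F^X$ is empty.

*Proof.* Suppose $X$ is not final. Let $i$ be the largest index with $c_i\in X$, or $-1$ if there is none. Then row $i+1$ is filled. For $j>i$, a pass row $j$ is followed by a filled row by (O3), and a stop row $j$ is followed by an empty row by (O4). So $X$ is a state or a runaway.

Every argument of a filled row lies in $X\cup X^+$. If $t$ lies in a filled row, then each obligation $t\Rightarrow H$ has $H\cap X\neq\emptyset$: either $t\in X$ and the obligation is satisfied, or another member of the cell of $t$ is in $X$. We also have $H\cap X\ne\emptyset$ when $t=c_j\in X$. By Lemma 5.2(1), none of these triangles remains. For final $X$, this shows that $F^X$ is empty.

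Let $X$ be a state of type $(i,k,y)$. The remaining original arguments are those in the rows after $k$ and the $c_j$ with $j>i$. For an obligation with such a premise, $H$ contains only closing arguments, arguments of rows $j\ge k$, and arguments $s_j,p_j$ with $j>i$. The type determines which of these lie in $X$. By Lemma 5.2(1), it determines $F^X$. ∎

**Lemma B.2.** The non-empty moves between regular positions are exactly the following.

1. At $\emptyset$: the *openings* $B_y$. They lead to states of type $(-1,0,y)$.
2. At a state of type $(i,k,y)$: add $c_{i+1},\dots,c_k$, and do one of the following.
   - Choose $l>k$ and $z$ with $y\leadsto_l z$. Fill the rows strictly between $k$ and $l$ as pass rows carrying $y$, and row $l$ as a stop row carrying $z$. This is a *jump to $z$*, and it leads to a state of type $(k,l,z)$.
   - Fill all rows after $k$ as pass rows carrying $y$. This leads to a runaway.
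3. At a runaway: add all remaining $c_j$.

*Proof.* The listed sets satisfy (O1)–(O5), and their new elements are unattacked in the resulting position. We show that there are no other such moves $(X,Y)$.

(1) If $X=\emptyset$, then $Y$ is conflict-free and contains $s_0$. So $c_0\notin Y$, and row $1$ is empty by (O4).

(2) We have $c_{k+1}\notin Y$. Otherwise row $k+1$ would be filled in $Y$, and $c_{k+1}$ would attack its new element $s_{k+1}$ or $p_{k+1}$.

Next, $c_k\in Y$. If the move fills a row, then it fills row $k+1$, and (O4) gives $c_k\in Y$. If it adds some $c_j$ with $i<j\le k$, then repeated use of $c_j\Rightarrow\{s_j,c_{j+1}\}$ gives $c_k\in Y$.

By (O5), $Y$ contains $c_{i+1},\dots,c_k$ and fills row $k+1$. Lemma B.1 and (O2) now give the two alternatives.

(3) All rows are filled, so only closing arguments can be added. All rows after $i$ are pass rows, so by (O5) adding one forces all of them. ∎

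We record two consequences.

**(a)** *At a state, every non-empty move other than a jump is punished.* Moves to non-regular positions are covered by Lemma 5.2. After the move to a runaway, the set of remaining closing arguments has an empty reduct and is therefore admissible. It attacks $p_{k+1}$.

**(b)** *After an opening or a jump, every move listed in Lemma B.2(2) is a reply.* Such a move contains $c_k$, which attacks the argument $s_k$ just played.

**Proof of Theorem 5.3.** (1) We show that an opening or a jump whose stop row carries $y$ is accepted iff $y\in K_0(G)$. Note that at any state with vertex $y$, a jump to any successor $z$ of $y$ is available, since $y\leadsto_l z$ for all large $l$.

Let $y\in K_0(G)$. We use induction on the stage at which $y$ enters this least fixed point. By (a), a reply is punished or is a jump to a successor $z$ of $y$. In the second case, $z$ has a successor $y'$ that enters at an earlier stage. A jump to $y'$ is accepted by induction, and it refutes the reply by (b).

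Conversely, let the move be accepted. We use induction on its rank. Let $y\leadsto z$. A jump to $z$ is a reply, so it has an accepted reply of smaller rank. By (a), the latter is a jump to a successor $y'$ of $z$. By induction, $y'\in K_0(G)$. Hence $y\in K_0(G)$.

The empty move at $\emptyset$ is accepted, and all other moves at $\emptyset$ except the openings are punished. This proves the formula for $\mathit{adm}^{wf}(F)$. If $G$ has no infinite walk, well-founded induction shows that each vertex lies in $K_0(G)$ or has a successor in $K_0(G)$. So every opening is decided, and $F$ is settled.

(2) Call a state $X$ *silent* if $\sigma(F^X)\subseteq\{\emptyset\}$. By (L) and (RA), $\sigma$ contains no punished set. By (CF) and (a), every non-empty member of $\sigma(F^X)$ is therefore a jump. We obtain:

> $(*)$ An opening or a jump belongs to $\sigma$ iff the state it leads to is silent.

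One direction is (PT). The other follows from (b) and (RA).

So a state of type $(i,k,y)$ is silent iff none of its jumps leads to a silent state. These jumps lead to the types $(k,l,z)$ with $l>k$ and $y\leadsto_l z$, which do not involve $i$. By Lemma B.1, silence depends only on the type. Hence it depends only on $(k,y)$.

Say that $(k,y)$ *occurs* if some state has a type $(i,k,y)$. Call the pair *silent* if it occurs and these states are silent. For occurring pairs,
$$(k,y)\text{ is silent}\iff\text{there is no silent }(l,z)\text{ with }l>k\text{ and }y\leadsto_l z.$$
It follows that if $(k,y)$ is silent, then so is every occurring $(k',y)$ with $k'>k$.

Let $K=\{z\mid (l,z)\text{ is silent for some }l\}$, and let $(k,y)$ occur. If $y$ has no successor in $K$, then $(k,y)$ is silent. If $y\leadsto z\in K$, then for all large $l>k$ we have $y\leadsto_l z$. So $(l,z)$ occurs, and for large $l$ it is silent. Thus $(k,y)$ is not silent.

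We have shown that an occurring pair $(k,y)$ is silent iff $y$ has no successor in $K$. This condition does not depend on $k$, and $(0,y)$ occurs for every $y$. Therefore $K$ is a kernel, and $K=\{y\mid(0,y)\text{ is silent}\}$. By $(*)$, $K=\{y\mid B_y\in\sigma(F)\}$.

(3) A solution yields a kernel by (2). Conversely, let $K$ be a kernel and let $F=F_G^*$. Call $F^X$ a *state reduct* if $X$ is a state.

In a state reduct, every non-empty conflict-free set has a challenger. It is punished, or it is a jump and is challenged by the move to a runaway. So a state reduct has no non-empty admissible set, and jumps are not punished. By (a), the jumps of a state reduct are exactly its non-empty conflict-free sets that are not punished. Thus they are determined by the reduct alone, and the target of a jump can be read off its stop row.

For $F'\in\mathit{Red}(F)$, let $\sigma(F')$ consist of the conflict-free sets $E$ of $F'$ such that

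- $E$ is not punished, and
- if $F'^E$ is a state reduct, then no jump of $F'^E$ to a vertex of $K$ attacks $E$.

Admissible sets have no challengers, so they belong to $\sigma$. In particular, (W) holds for $E=\emptyset$. By (b), a jump to $z$ belongs to $\sigma$ iff $z$ has no successor in $K$, that is, iff $z\in K$. So on a state reduct, $\sigma$ consists of $\emptyset$ and the jumps to vertices of $K$. If $F'^E$ is a state reduct, then $E$ is not punished, and hence (W) holds for $E$.

Now let $E\neq\emptyset$ be conflict-free in $F'=F^X$, and suppose that $F'^E$ is not a state reduct. Then $Y=X\cup E$ is not a state. We claim that $E$ is punished or all its challengers are punished.

- If $Y$ contains a member of a triangle, then by density $F^Y$ has at most one argument. Every challenger is then admissible, so $E$ is punished or has no challenger.
- If $Y$ consists of original arguments and violates an obligation, then the corresponding set $\{\alpha\}$ is admissible in $F^Y$, as in the proof of Lemma 5.2. By density, it attacks $E$.
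- If $Y$ is a runaway, then one non-empty move at $Y$ is admissible and all others are punished, by Lemmas B.2 and 5.2. Either the admissible move punishes $E$, or all challengers are punished.
- If $Y$ is final, there is no challenger.

If $E$ is punished, then $E\notin\sigma(F')$, and $E$ has an admissible challenger, which lies in $\sigma(F'^E)$. Otherwise $E\in\sigma(F')$, and by the claim no challenger lies in $\sigma(F'^E)$. In both cases (W) holds. ∎

## C Omitted Proofs of Section 6

**Proof of Theorem 6.1.** Take $N=0$, and let $G$ be the single vertex with a loop. Block $k$ of $F_G$ consists of $s_k,p_k,c_k$ and the triangles of the obligations with these premises. So $F_G$ is periodic and has bounded degree.

A semantics as in either item would satisfy (CF), (L), (RA) and (PT) on $\mathit{Red}(F_G)$. By Theorem 5.3(2), $G$ would have a kernel. But a single vertex with a loop has none. ∎

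**Proof of Theorem 6.2.** Take arguments $b_n,w_n$ for $n\in\mathbb N$, attacks $w_n\to b_n$, and obligations $w_n\Rightarrow\{b_n\}$ and $w_n\Rightarrow\{w_{n+1}\}$. Let $F$ be the triangulation. It is periodic and has bounded degree. By Lemma 5.2, moves from regular to non-regular positions are refuted, so it suffices to consider moves between regular positions.

At $\emptyset$, these moves are the sets $B\subseteq\{b_n\mid n\in\mathbb N\}$. A reply to $B$ that leads to a regular position contains some $w_m$. The new position then contains $w_n$ and $b_n$ for all $n\ge m$. Since $w_n$ attacks $b_n$, these $b_n$ must already lie in $B$. So if $B$ omits infinitely many $b_n$, there is no such reply, and $B$ is accepted.

If $B$ contains all $b_n$ with $n\ge m$, then $\{w_n\mid n\ge m\}$ is a reply that leads to a regular position. No original argument attacks this reply, so it is accepted, and $B$ is refuted.

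Hence $F$ is settled, and $\mathit{adm}^{wf}(F)$ consists of the sets $B$ that omit infinitely many $b_n$. None of them is maximal. ∎

The remaining proofs use the standard evaluation game of a formula. The arithmetic atoms are equations between number terms and statements $x(t)=1$ for a real variable $x$ and a number term $t$. We write all formulas with the two connectives $\neg(\psi_1\vee\psi_2)$ and $\neg\exists v\,\psi$, where $v$ is a number variable or a real variable.

The *evaluation digraph* has a sink, and a vertex $(\psi,\nu)$ for each subformula occurrence $\psi$ and each assignment $\nu$. An assignment gives values to all variables, with almost all number variables set to $0$. The edges are as follows.

- $(\neg(\psi_1\vee\psi_2),\nu)$ points to $(\psi_1,\nu)$ and $(\psi_2,\nu)$.
- $(\neg\exists v\,\psi,\nu)$ points to each $(\psi,\nu')$ such that $\nu'$ agrees with $\nu$ outside $v$.
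- A false arithmetic atom points to the sink, and a true one has no successor.

We code vertices as reals $1^q0x$. The number $q$ codes the kind of vertex, the occurrence and the values of the number variables. The real $x$ codes the values of the real variables. Reals that are not codes are isolated vertices.

For fixed $q,q'$, the condition for an edge from $1^q0x$ to $1^{q'}0x'$ consists of a finite test and a computable list of conditions on single bits or pairs of bits. Let $\leadsto_k$ consist of the edges with $q,q'<k$. These relations are uniformly effectively closed, so they give a computable presentation. The same holds for the additional vertices and edges used below.

**Proof of Theorem 6.3.** (1) Positions, moves and replies are definable in second-order arithmetic. The set of accepted moves is the least fixed point of the formula "$m$ is a move and every reply to $m$ has a reply in $Q$", which is positive in $Q$. Now $a\in\mathit{Cred}(F)$ iff $(\emptyset,E)$ is accepted for some $E\ni a$. So $\mathit{Cred}(F)$ is inductive.

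(3) Let $G$ be the evaluation digraph of all sentences without $Q$. It has no infinite walk, so $F_G$ is settled and $K_0(G)$ is the unique kernel of $G$. By induction on $\psi$, we have $(\psi,\nu)\in K_0(G)$ iff $\psi$ is true under $\nu$.

Given a sentence $\varphi$, compute the number $q$ that codes $\varphi$ with all number variables set to $0$. By Theorem 5.3(1), $s_0^{1^q0}\in\mathit{Cred}(F_G)$ iff $1^q0x\in K_0(G)$ for some $x$. This holds iff $\varphi$ is true. The last assertion follows from Tarski's undefinability theorem.

(2) Let $\varphi(x,Q)$ be positive in $Q$. Both connectives reverse polarity, so the $Q$-atoms occur at even depth. For a real $r$, write $[r]$ for the vertex $(\varphi,\nu)$ in which $\nu(x)=r$ and all other variables have fixed default values. Extend the evaluation digraph of $\varphi$ to a digraph $G$ as follows.

- For each real $r$, add a vertex $r^*$ whose only successor is $[r]$.
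- Let each vertex $(Q(v),\nu)$ have the single successor $\nu(v)^*$.
- For each $n$, reserve a number $q_n$ computably, and let every vertex $1^{q_n}0x$ have the single successor $\chi_n^*$.

Put $J=\{r\mid[r]\in K_0(G)\}$. We show that $J=I_\varphi$. Call a formula vertex *even* if its occurrence has even depth. The successors of the successors of an even vertex are even vertices or the sink.

A vertex lies in $K_0(G)$ iff each of its successors has a successor in $K_0(G)$. By induction on subformulas, an even vertex therefore lies in $K_0(G)$ iff it is true when $Q$ is read as $J$. Applied to the vertices $[r]$, this shows that $J$ is a fixed point of $\varphi$. So $I_\varphi\subseteq J$.

Conversely, let $K'$ contain all vertices except the even ones that are false when $Q$ is read as $I_\varphi$. Each of these false vertices has a successor with no successor in $K'$:

- for an arithmetic atom, take the sink;
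- for a compound formula, take a true immediate subformula instance;
- for $Q(v)$, take $\nu(v)^*$, using that $I_\varphi$ is a fixed point.

So $K'$ is closed under the rule that defines $K_0(G)$. Hence $K_0(G)\subseteq K'$ and $J\subseteq I_\varphi$.

Finally, $1^{q_n}0x\in K_0(G)$ iff $\chi_n\in J$. By Theorem 5.3(1), $s_0^{1^{q_n}0}\in\mathit{Cred}(F_G)$ iff $\chi_n\in I_\varphi$. ∎

**Proof of Theorem 6.4.** The continuum hypothesis holds iff the reals have a linear order in which each element has countably many predecessors. For one direction, take a well-order of type $\omega_1$. For the other, a set of $\aleph_1$ reals is unbounded in such an order, so the reals are a union of $\aleph_1$ countable sets.

Pairs and countable sequences of reals are coded by single reals. So there is a sentence $\varphi(Q)$ of second-order arithmetic saying that the predicate $Q$ codes such an order. Extend the evaluation digraph of $\varphi$ to a digraph $G$ as follows.

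- For each real $r$, add two vertices $r^{\mathrm{yes}}$ and $r^{\mathrm{no}}$ that point to each other.
- Let each vertex $(Q(v),\nu)$ have the single successor $\nu(v)^{\mathrm{no}}$.
- Add a vertex $\rho$ that points to itself and to $(\varphi,\nu_0)$, where $\nu_0$ is the default assignment.

Let $K$ be a kernel of $G$. For each $r$, it contains exactly one of $r^{\mathrm{yes}}$ and $r^{\mathrm{no}}$. Put $Q=\{r\mid r^{\mathrm{yes}}\in K\}$. By induction on subformulas, a formula vertex lies in $K$ iff it is true for this $Q$. Because of its loop, $\rho\notin K$. So its other successor lies in $K$, and $\varphi(Q)$ holds.

Conversely, suppose that $\varphi(Q)$ holds. Then a kernel is formed by the true formula vertices, the $r^{\mathrm{yes}}$ with $r\in Q$, the $r^{\mathrm{no}}$ with $r\notin Q$, the sink, and the reals that are not codes.

Thus $G$ has a kernel iff the continuum hypothesis holds. By Theorem 5.3(3), the computable AF $F_G^*$ has the required property. ∎
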